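# On the gap between the instability index and the mean-field Lyapunov spectrum in strongly coupled, random neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the balanced, random threshold-linear network of Yang, La Camera and Mongillo along trajectories that follow its stationary chaotic mean-field state. The network size goes to infinity before the observation time. We prove that, as the coupling $\sigma\to\infty$, the fraction of Lyapunov exponents above any fixed $\lambda>-1$ is asymptotic to $\nu/[2(1+\lambda)]$, where $\nu$ is the fraction of neurons active at some moment of a unit time interval. The positive exponents then outnumber the unstable directions of the Jacobian, and even the active neurons, by a factor of order $\log\sigma$. The Kaplan–Yorke dimension exceeds its Jacobian estimate by a factor of order $\log\log\sigma$. In this setting, the Jacobian bounds observed at moderate coupling therefore do not extend to all couplings, even up to a constant. We also bound the fraction of positive exponents at every coupling, sharply up to a constant for large $\sigma$.

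---

The Lyapunov exponents (LEs) of a large chaotic system tell how many of its degrees of freedom are unstable. They are hard to compute, because they depend on a long product of correlated Jacobian matrices. The spectrum of a single Jacobian, by contrast, is often known from random matrix theory. It does not control the LEs in general [2], but one may hope that it does in large, disordered systems.

Yang, La Camera and Mongillo [1] pursue this idea in a balanced network of threshold-linear neurons. They connect its chaos to its equilibria through the chain

$$\text{fraction of positive LEs}\;\le\;\alpha(f_{\rm D})\;\le\;\alpha(f_q^*).\tag{1}$$

The instability index $\alpha(f)$ is the fraction of Jacobian eigenvalues with positive real part when a fraction $f$ of the neurons is active. The values $f_{\rm D}$ and $f_q^*$ refer to the attractor and to the typical equilibria. They also bound the Kaplan–Yorke dimension by the value computed from the real parts of the Jacobian spectrum. The two Jacobian bounds rest on a heuristic argument and on simulations at couplings $\sigma\le4$.

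The full Lyapunov spectrum of random networks has been sought since [3]. Engelken, Wolf and Abbott [4] computed it numerically. In a balanced threshold-linear network, they found that entropy and dimension peak as the coupling grows. Clark [5] and Wang and Dai [6] recently derived self-consistent equations for the spectrum of the tanh network, by non-rigorous methods, and solved them numerically. Ref. [6] also shows that the spectrum depends on the time course of the gains. We know of no earlier closed form for the spectrum in the chaotic state of the model of [1].

In this letter, we obtain such a form at strong coupling and use it to determine how far the first inequality in (1) can be extended.

The network is

$$\dot x_i=-x_i+\sqrt N+\frac1{\sqrt N}\sum_{j=1}^Nw_{ij}\phi(x_j),\qquad \phi(x)=x_+=\max(x,0),\tag{2}$$

with independent Gaussian $w_{ij}$ of mean $-1$ and variance $\sigma^2$. We describe its chaos by dynamical mean-field theory (DMFT), as in [1,3,7]. A *chaotic state* is a process $X_t=\sqrt{\Delta_0}\,(\xi_t-h)$ with $\mathbb E\phi(X_t)=1$. Here $\xi$ is a centered, stationary Gaussian process of unit variance. Its correlation function $r$ is $C^2$, decreases on $[0,\infty)$ to some $r_\infty<1$, and solves

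$$\ddot r=r-\sigma^2c(r),\qquad c(u)=\mathbb E[(Z_1-h)_+(Z_2-h)_+],\tag{3}$$

where $Z_1,Z_2$ are standard Gaussians with correlation $u$. We set

$$f=\Pr(X_0>0),\qquad R=\sigma\sqrt f,\qquad \nu=\Pr\Big(\max_{0\le t\le1}X_t>0\Big).$$

Thus $f$ is $f_{\rm D}$, and $R$ is the radius of the disc of Jacobian eigenvalues in [1].

Solutions of (2) *follow the state on $[0,T]$* if the empirical law of the $N$ paths $x_i\in C[0,T]$ converges weakly, in probability, to the law of $X$ as $N\to\infty$. The initial conditions may depend on the weights. Let $J$ be the Jacobian of (2), and let $\dot Y=J(\mathbf x(t))Y$ with $Y(0)=1$. The finite-time LEs are $T^{-1}\log s_j$, where the $s_j$ are the singular values of $Y(T)$.

**Theorem 1.** *Fix $\sigma$ and a chaotic state.*

*(a) For every $T$, there are solutions of (2) that follow the state on $[0,T]$.*

*(b) Along any such solutions, the empirical law of the finite-time LEs converges weakly, in probability, to the same deterministic law $\rho_T$. As $T\to\infty$, $\rho_T$ converges to a law $\rho$.*

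*(c) For every $\lambda>-1$, the fraction $n(\lambda)=\rho((\lambda,\infty))$ satisfies*

$$n(\lambda)\le\min\left\{\frac{fR}{1+\lambda},\ \frac{fR^2}{16(1+\lambda)^2}\right\}.\tag{4}$$

We call $\rho$ the mean-field Lyapunov spectrum. The sum of its positive exponents, per neuron, is $H=\int_0^\infty n(\lambda)\,d\lambda$. Its fractional Kaplan–Yorke dimension $d_{\rm KY}$ is the largest $x$ for which the top fraction $x$ of the exponents has a non-negative sum. Below, $\sim$ means that a ratio tends to $1$, and $\asymp$ that it stays between positive constants.

**Theorem 2.** *Chaotic states exist for all large $\sigma$. For any choice of them, as $\sigma\to\infty$, one has $R\sim(2/\sqrt3)\log\sigma$, $\nu\asymp fR$, and*

$$n(\lambda)\sim\frac{\nu}{2(1+\lambda)}\qquad\text{uniformly for}\quad\frac1R\le1+\lambda\le\frac R{(\log R)^{20}}.\tag{5}$$

*Moreover,*

$$H\sim d_{\rm KY}\sim\frac\nu2\log\log\sigma.\tag{6}$$

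We compare this with the Jacobian. The real parts of its spectrum, as used in [1], form a semicircle of mass $f$ and radius $R$ centered at $-1$, with the remaining mass at $-1$. For $f/2\le x\le1-f/2$, the top fraction $x$ sums to $2fR/(3\pi)-x$. At large $\sigma$ this gives $\alpha(f)\sim f/2$ and a dimension $d_J=2fR/(3\pi)$. Hence

$$\frac{n(0)}{\alpha(f_{\rm D})}\asymp\log\sigma,\qquad\frac{d_{\rm KY}}{d_J}\asymp\log\log\sigma.\tag{7}$$

In fact $n(0)/f\to\infty$. The rank of $J+1$ is at most the number of active neurons, so the positive LEs outnumber all the Jacobian eigenvalues that differ from $-1$. By (4), a valid bound is $n(0)\le\sigma f^{3/2}$. By (5), it cannot be improved at strong coupling by more than a constant.

The following heuristic explains (5). At strong coupling, neurons are active in rare bursts of duration about $1/R$. Each burst applies a rank-one shear of size about $\sigma/R=f^{-1/2}$ to the tangent space, much as a spike does in a spiking network [8]. For $f\ll x\ll1$, the shear multiplies a generic $xN$-dimensional volume by about $\sqrt{x/f}$. There are $\nu N$ bursts per unit time, and the leak contracts the volume at rate $xN$. The growth rate per neuron is therefore about $\frac\nu2\log(x/f)-x$, and its derivative is $\lambda=\nu/(2x)-1$.

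The proof, in the Supplemental Material, uses a regularized determinant and an operator Dyson equation. That strategy is the one of [5,6], and the link between determinants and LEs is in [9]. We regularize only through the active neurons. This makes the two unknown kernels of the Dyson equation equal and gives an a priori bound on them. The equation can then be solved one burst at a time.

In summary, at strong coupling the number of expanding directions is set by the rate at which neurons are recruited. The dimension remains fractionally small, since $\nu\asymp(\log\sigma)^3/\sigma^2$. Our results do not contradict the simulations of [1] or the second inequality in (1), and they give no useful value of the coupling at which the first inequality starts to fail. We take $N\to\infty$ before $T\to\infty$, and we do not prove that random initial conditions relax to the chaotic state. Whether the two limits can be exchanged remains open.

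---

# Supplemental Material

## I. The model

Write $w_{ij}=-1+\sigma\sqrt N\,G_{ij}$, so that the $G_{ij}$ are independent $\mathcal N(0,1/N)$ variables. Let $\mathbf e=\mathbf 1/\sqrt N$, and let $D(t)$ be the diagonal $0/1$ matrix marking the active neurons. Then

$$J=-1+\sigma GD-\sqrt N\,\mathbf e\mathbf e^{\top}D.$$

Except when averaging over $G$, we work on the event $\|G\|\le3$, whose probability tends to $1$. We write $U_\kappa(t,t')$ for the propagator of $\dot u=(-\kappa+\sigma GD(t))u$, and $\|\cdot\|_2$ for Hilbert–Schmidt and $L^2$ norms. The letter $C$ denotes constants. They may depend on $\sigma$ only in Secs. II C and III.

Let $\varphi$ be the standard Gaussian density. Mehler's expansion gives $c(u)=\sum_kc_ku^k$, with $c_k\ge0$, $c_0=[\mathbb E(Z_1-h)_+]^2$ and $c_2=\varphi(h)^2/2$. Gaussian differentiation gives

$$c'(u)=\Pr(Z_1,Z_2>h)\le f,\qquad c''(u)=\frac{e^{-h^2/(1+u)}}{2\pi\sqrt{1-u^2}},\qquad\int_0^1c=\operatorname{Var}\frac{(Z_1-h)_+^2}2.\tag{S1}$$

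Since $\ddot r$ is Lipschitz, $X$ has $C^1$ paths. An *excursion* is a maximal interval on which $X>0$. By Rice's formula [10], excursions begin at rate $\nu_\uparrow=\varphi(h)\sqrt{-\ddot r(0)/(2\pi)}$. The Gaussian hazard rate above $h$ is at least $\varphi(h)/f$, so $c(1)\le2f^3/\varphi(h)^2$. Since $-\ddot r(0)\le\sigma^2c(1)$, we obtain

$$\nu_\uparrow\le fR/\sqrt\pi.\tag{S2}$$

## II. Dynamical mean-field theory

### A. The strong-coupling limit

**Lemma 1.** *Let $L=(\log R)^2$ and $y(t)=h^2[1-r(t/R)]$. As $\sigma\to\infty$, one has $h^2\sim4\log\sigma$, $R^2\sim h^4/12$ and $y''(0)\to2$. Moreover,*

$$y(t)=\tfrac12y''(0)t^2+O(t^4)\quad(0\le t\le1),\qquad y(t)\ge t/C\quad(1\le t\le2L).$$

*Proof.* Letting $t\to\infty$ in (3) gives $r_\infty=\sigma^2c(r_\infty)\ge0$. Thus $\sigma^2c_0\le1$, and $h\to\infty$.

Also $\sigma^2c'(r_\infty)\le1$. Otherwise, by convexity of $c$, the function $r$ would be concave and non-constant, hence unbounded. It follows that $r_\infty c'(r_\infty)\le c(r_\infty)$, so $c_2r_\infty^2\le c_0\le\varphi(h)^2/h^4$ and $r_\infty\to0$.

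Conservation of energy in (3) gives $\int_{r_\infty}^1(\sigma^2c(u)-u)\,du=0$. Since $\sigma^2c\le r_\infty$ on $[0,r_\infty]$, we get $\sigma^2\int_0^1c\to\frac12$. Now $\mathbb E(Z_1-h)_+^k\sim k!\,f/h^k$, so (S1) yields $R^2\sim h^4/12$. Taking logarithms gives $h^2\sim4\log\sigma$.

Finally, $y''=(h^2/R^2)(\sigma^2c(r)-r)$. Hence $y''(0)\to2$ and $|y''-y''(0)|\le2y$, which gives the expansion on $[0,1]$. In particular, $y'(t_0)\ge t_0$ for a small fixed $t_0$. Since $y''\ge-h^2/R^2=-o(1/L)$, we have $y'\ge t_0/2$ on $[t_0,2L]$. ∎

### B. Existence of the chaotic state

For large $h$, define

$$\sigma^2=\max_{0\le u\le1}\frac{1-u^2}{2\int_u^1c},$$

where the ratio is extended continuously to $u=1$. The ratio increases at $u=0$. Its value there, $\sim h^4/(12f)$, exceeds its value at $1$, $\sim h^2/(2f)$. The maximum is therefore attained at an interior point $r_\infty$. This $\sigma$ is continuous in $h$ and tends to infinity, so it takes all large values.

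The strictly convex function $\sigma^2c(u)-u$ vanishes at $r_\infty$ and has zero integral over $[r_\infty,1]$. It is thus first negative and then positive on that interval. By conservation of energy, the solution of (3) with $r(0)=1$ and $\dot r(0)=0$ is even and decreases to $r_\infty$.

It remains to show that $r$ is positive definite. The function $v=r-r_\infty$ solves

$$-\ddot v+mv=\sum_{k\ge2}a_kv^k,\qquad m>0,\quad a_2>0,\quad a_k\ge0.$$

Truncate the series at order $p$, and let $v_p$ be the even, positive, decaying solution. By conservation of energy, the non-zero critical points in $H^1(\mathbb R)$ of

$$I(u)=\int\Big(\frac{\dot u^2+mu^2}2-\sum_{k=2}^p\frac{a_k|u|^{k+1}}{k+1}\Big)dt$$

are the translates of $\pm v_p$. We use the standard fact that $\max_{t>0}I(tu)$ attains its minimum over $u\ne0$, and that each minimizer is a positive multiple of a critical point [11]. Thus $v_p$ is a minimizer.

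Now apply Fourier rearrangement [12]: let $\hat u=|\hat v_p|$. The quadratic part of $I$ is unchanged. Writing the other terms as convolutions shows that $\int|u|^{k+1}\ge\int u^{k+1}\ge\int v_p^{k+1}$. Hence $u$ is also a minimizer. It is even and $u(0)>0$, so it is a positive multiple of $v_p$. Therefore $v_p$ is positive definite.

To remove the truncation, put $E_p(z)=2\sum_{k=2}^pa_kz^{k-1}/(k+1)$. Then $E_p(v_p(0))=m$, so $v_p(0)\downarrow v(0)$, and

$$t=\int_{v_p(t)/v_p(0)}^1\frac{dz}{z\sqrt{m-E_p(v_p(0)z)}}\qquad(t\ge0).$$

By convexity, the radicand is at least $m(1-z)$. Dominated convergence gives $v_p\to v$ pointwise. Hence $v$ and $r$ are positive definite. The condition $\mathbb E\phi(X_t)=1$ then fixes $\Delta_0$.

### C. Trajectories that follow the state

We prove Theorem 1(a) by constructing an approximate solution and then correcting it.

Let $\mu=-h\sqrt{\Delta_0}$. By (3), the centered Gaussian process $\zeta=\dot X+X-\mu$ has covariance $\sigma^2\mathbb E[\phi(X_t)\phi(X_{t'})]$. Let $\ell_k>0$ and $e_k$ be the eigenvalues and eigenfunctions of this kernel on $[0,T]$. The variables $\ell_k^{-1/2}\langle e_k,\zeta\rangle$ are independent standard Gaussians. The variables $\ell_k^{-1/2}\langle e_k,\sigma\phi(X)\rangle$ are orthonormal.

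Fix $p$ and $\epsilon\in(0,1)$. For an $N$-tuple of paths $\tilde{\mathbf x}$, collect the first $p$ coefficients of each kind in $N\times p$ matrices $\mathbf Z$ and $\mathbf V$. Let $\mathbb P$ be the law of $N$ independent copies of $X$. By the law of large numbers, there is a set $\mathcal T$ with $\mathbb P(\mathcal T)\to1$ on which the following are uniformly within $o(1)$ of their means:

- the empirical law of the paths, in the bounded-Lipschitz distance;
- the matrices $\mathbf Z^\top\mathbf Z/N$ and $\mathbf V^\top\mathbf V/N$;
- the mean rate $N^{-1}\sum_i\phi(\tilde x_i(t))$, for all $t\le T$;
- the average squared norms of the remainders of the two expansions, each of mean $\sum_{k>p}\ell_k$.

Let $\pi_\Sigma$ be the density of $N$ independent $\mathcal N(0,\Sigma)$ rows, and set

$$\Xi(G)=\int_{\mathcal T}\frac{\pi_\epsilon(\mathbf Z-\sqrt{1-\epsilon}\,G\mathbf V)}{\pi_1(\mathbf Z)}\,d\mathbb P.$$

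Averaging over $G$ turns the numerator into $\pi_\Sigma(\mathbf Z)$, with $\Sigma=\epsilon+(1-\epsilon)\mathbf V^\top\mathbf V/N=1+o(1)$. Thus $\mathbb E\,\Xi=e^{o(N)}$.

For two tuples, the same average gives $\pi_\Sigma(\mathbf Z,\mathbf Z')$, with a $2p\times2p$ matrix $\epsilon\le\Sigma\le3$. Choose $N^{O(1)}$ matrices $\Sigma_j$ such that every such $\Sigma$ satisfies $\Sigma\le\Sigma_j\le(1+1/N)\Sigma$ for some $j$. Then $\pi_\Sigma\le e^p\pi_{\Sigma_j}$. Since $(\mathbf Z,\mathbf Z')$ has density $\pi_1$,

$$\mathbb E\,\Xi^2\le\int\sup_\Sigma\pi_\Sigma\le N^{O(1)}.$$

By the Paley–Zygmund inequality, $\Xi\ge e^{-o(N)}$ with probability $e^{-o(N)}$. On this event the integrand is at least $e^{-o(N)}$ somewhere, so

$$\delta(G):=\inf_{\mathcal T}N^{-1/2}\|\mathbf Z-\sqrt{1-\epsilon}\,G\mathbf V\|_2\le\sqrt{\epsilon p\,[2+\log(1/\epsilon)]}.$$

The function $\delta$ is $2$-Lipschitz in $\|\cdot\|_2$, so fixed deviations from its median have probability exponentially small in $N$. The bound, with $3$ in place of $2$, therefore holds with probability tending to $1$. (The integral of a supremum of densities, and the boosting of a second moment by concentration, are devices from [13].)

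Now let $p\to\infty$ and $\epsilon\to0$ slowly with $N$, with $\epsilon p\log(1/\epsilon)\to0$. We obtain paths with the correct empirical law, mean rate $1+o(1)$, and

$$\dot{\tilde{\mathbf x}}=-\tilde{\mathbf x}+\mu\mathbf 1+\sigma G\phi(\tilde{\mathbf x})+\mathbf q,\qquad\int_0^T|\mathbf q|^2dt=o(N).$$

Let $\mathbf x$ solve (2) with $\mathbf x(0)=\tilde{\mathbf x}(0)$. Write $\mathbf x=\tilde{\mathbf x}+\mathbf z+a\mathbf 1$, where $\mathbf z(0)=0$, $a(0)=0$, and

$$\dot{\mathbf z}=-\mathbf z+\sigma G[\phi(\mathbf x)-\phi(\tilde{\mathbf x})]-\mathbf q,\qquad\dot a=-a-\mu+\sqrt N\Big[1-\frac1N\sum_i\phi(x_i)\Big].$$

At all times, at least a fixed fraction $f_0>0$ of the $\tilde x_i$ exceeds $1$. While $|a|\le1$, monotonicity of $\phi$ therefore gives

$$\frac d{dt}|a|\le|\mu|-\sqrt N\Big(f_0|a|-\frac{|\mathbf z|}{\sqrt N}-o(1)\Big).$$

Hence $|a(t)|\le\sup_{t'\le t}|\mathbf z(t')|/(f_0\sqrt N)+o(1)$. Gronwall's inequality shows that $|a|$ and $|\mathbf z|/\sqrt N$ remain $o(1)$ on $[0,T]$. Then $\sum_i\sup_tz_i^2\le T\int_0^T|\dot{\mathbf z}|^2dt=o(N)$, so $\mathbf x$ follows the state. ∎

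## III. Counting Lyapunov exponents using a regularized determinant

### A. Average over the quenched disorder

We prove Theorem 1(b).

*The mean inhibition does not affect the limit.* Write $Y(t)\mathbf y_0=\mathbf z+a\mathbf e$, with $|\mathbf y_0|=1$, $a(0)=0$, and

$$\dot{\mathbf z}=-\mathbf z+\sigma GD(\mathbf z+a\mathbf e),\qquad\dot a=-(1+\sqrt N\,\mathbf e^\top D\mathbf e)\,a-\sqrt N\,\mathbf e^\top D\mathbf z.$$

With probability tending to $1$, the active fraction $\mathbf e^\top D\mathbf e$ is at least $f/2$ throughout $[0,T]$. To see this, test the empirical law against a Lipschitz minorant of the step function. Then $|a(t)|\le(2/f)\sup_{t'\le t}|\mathbf z(t')|$, and Gronwall's inequality gives $|a|\le C_T$. Moreover,

$$[Y(T)-U_1(T,0)]\,\mathbf y_0=a(T)\mathbf e+\sigma\int_0^TU_1(T,t)GD(t)\mathbf e\;a(t)\,dt.$$

The first term is a bounded rank-one map of $\mathbf y_0$. The second composes the bounded map $\mathbf y_0\mapsto a\in L^2[0,T]$ with an operator of Hilbert–Schmidt norm at most $C_T$. Thus $\|Y(T)-U_1(T,0)\|_2\le C_T$. By the Hoffman–Wielandt inequality, the two matrices have the same limiting singular-value law.

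*The dependence of $D$ on $G$ does not affect the limit.* Consider the normalized trace of a fixed word in $G$, $G^\top$ and $k$ deterministic diagonal $0/1$ matrices. By asymptotic freeness [14], along any sequence of such matrices it is within $o(1)$, in probability, of its value with $G$ replaced by a circular element $\mathsf G$ free from them.

On $\|G\|\le3$, this trace is $O(1/N)$-Lipschitz in the standard Gaussians $\sqrt NG_{ij}$. Fixed deviations on that event therefore have probability at most $2e^{-N^2/C}$. There are only $2^{kN}$ choices of the diagonal matrices, so the approximation holds for all of them at once. In particular, it holds for $D(t_1),\dots,D(t_k)$. Their joint moments converge to those of the indicators $D_t=1_{\{X_t>0\}}$.

Expanding $U_1(T,0)$ in its Dyson series, we see that all moments of $U_1^\top U_1$ converge. This gives $\rho_T$. It is supported in $[-1-3\sigma,-1+3\sigma]$ and, by Liouville's formula, has mean $-1$.

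*Long times.* Define

$$\mathcal H_T(\kappa)=\lim_{N\to\infty}\frac1{2NT}\log\det[1+U_\kappa(T,0)^\top U_\kappa(T,0)].$$

This is within $(\log2)/(2T)$ of $\int(\lambda+1-\kappa)_+\,d\rho_T(\lambda)$. The quantity $\det(1+U^\top U)=\sum_k\|\wedge^kU\|_2^2$ is submultiplicative in $U$. By stationarity, $T\mathcal H_T$ is subadditive. Hence $\mathcal H_T(\kappa)$ converges for every real $\kappa$, and $\rho_T$ converges to a law $\rho$ with

$$\mathcal H(\kappa):=\lim_{T\to\infty}\mathcal H_T(\kappa)=\int_{\kappa-1}^\infty n(\lambda)\,d\lambda.\qquad∎$$

### B. The single-neuron equation

In the single-neuron problem, $D$ denotes multiplication by $D_t$ on $L^2(\mathbb R)$. A random operator is *stationary* if shifting the path of $X$ conjugates it by the same time shift. Its mean is then a Fourier multiplier. We use the trace per unit time, $\operatorname{tr}B=\mathbb E\operatorname{Tr}(1_{[0,1]}B1_{[0,1]})$, which is cyclic on stationary operators. For a multiplier it equals $\int B(\omega)\,d\omega/2\pi$. Put $\psi(x)=x/(1+x^2)$.

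**Proposition 2.** *For $\kappa,\eta>0$, let $\hat\sigma=(1+\eta^2)\sigma$. There is an even multiplier $b(\omega)\ge0$, norm-continuous in $\eta$, such that*

$$\Gamma(\omega)=\frac{\hat\sigma^2b(\omega)}{\kappa^2+\omega^2},\qquad M=\eta+D\Gamma D,\qquad b=\mathbb E[D\psi(M)D],\tag{S3}$$

*and, for $0<\kappa_1<\kappa_2$,*

$$\int_{\kappa_1-1}^{\kappa_2-1}n\,d\lambda=\lim_{\eta\to0}\int_{\kappa_1}^{\kappa_2}n_\eta\,d\kappa,\qquad n_\eta=\hat\sigma^2\kappa\int\frac{b(\omega)^2}{(\kappa^2+\omega^2)^2}\frac{d\omega}{2\pi}.\tag{S4}$$

*Proof. Step 1: the determinant approximates $\mathcal H$.* On $L^2([0,T];\mathbb R^N)$, let $(Av)(t)=\int_0^te^{-\kappa(t-t')}v(t')\,dt'$, and set

$$K=\sigma DAGD,\qquad W=K(1-K)^{-1},\qquad F=\frac1{2NT}\log\det(1+\eta^2W^*W).$$

Both $K$ and $W$ are Hilbert–Schmidt Volterra operators. The kernel of $W$ is $\sigma D(t)U_\kappa(t,t')GD(t')$ for $t>t'$. In this step, constants may depend on $\kappa$ but not on $N$ or $T$.

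Duhamel's formula gives $U_\kappa(T,0)=e^{-\kappa T}+\sigma\mathcal C\,G(D+W)\mathcal B$. Here $(\mathcal Bu)(t)=e^{-\kappa t}u$ and $\mathcal Cv=\int_0^Te^{-\kappa(T-t)}v(t)\,dt$ have norms at most $(2\kappa)^{-1/2}$. Thus $s_j(U_\kappa(T,0))\le C[1+s_j(W)]$ for $j\le N$. As $N\to\infty$,

$$F\ge\mathcal H_T(\kappa)-C_\eta/T-o(1).\tag{S5}$$

For the reverse bound, cut $[0,T]$ into $k$ intervals of length $S$. Write $W=W_0+W_1$, where $W_0$ is the block-diagonal part. Then $\|W_0\|_2^2\le C_SNk$. Passing through the state at the endpoints of the intervals gives

$$W_1=\mathcal C'(1-\mathcal U)^{-1}\mathcal B',\qquad\|\mathcal B'\|,\|\mathcal C'\|\le C_S.$$

Here $\mathcal U$ acts on $(\mathbb R^N)^k$ and has only subdiagonal blocks, $U_\kappa(jS,(j-1)S)$. In particular, $\det(1-\mathcal U)=1$. For $\eta$ small in terms of $S$,

$$\det(1+2\eta^2W_1^*W_1)\le\det[1+(1-\mathcal U)^*(1-\mathcal U)]\le\det(3+2\,\mathcal U^*\mathcal U).$$

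Use $W^*W\le2W_0^*W_0+2W_1^*W_1$, and $\det(1+P+Q)\le\det(1+P)\det(1+Q)$ for $P,Q\ge0$. This yields

$$F\le\mathcal H_S(\kappa)+\frac{\log3}{2S}+C_S\eta^2+o(1).\tag{S6}$$

By (S5) and (S6), $F\to\mathcal H(\kappa)$ when $N\to\infty$, $k\to\infty$, $\eta\to0$ and $S\to\infty$, in this order.

*Step 2: its derivative.* Let $\hat K=(1+\eta^2)K$ and $Z=\eta^2+(1-\hat K)^*(1-\hat K)$. Direct multiplication gives

$$(1+\eta^2)(1+\eta^2W^*W)=(1-K^*)^{-1}Z(1-K)^{-1}.$$

Let a prime denote $\partial_\kappa$. The operator $K'=-\sigma DA^2GD$ has trace norm at most $CNT$. Also $\operatorname{Tr}[(1-K)^{-1}K']=0$, because this is the trace of a product of two Hilbert–Schmidt Volterra operators. Therefore

$$-F'=\frac1{NT}\operatorname{Tr}[\hat K'Z^{-1}(1-\hat K)^*].\tag{S7}$$

Since $\eta^2\le Z\le C$, we may approximate $Z^{-1}$ by a polynomial in $Z$, uniformly in $N$ and $T$. Each resulting term is a time integral of exponentially decaying kernels against a normalized trace of the kind treated in Sec. III A.

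As $N\to\infty$ and then $T\to\infty$, (S7) thus converges to $\operatorname{tr}\mathcal E[\hat K'Z^{-1}(1-\hat K)^*]$. In this expression $\hat K=\hat\sigma DA\mathsf GD$ acts on the whole time line, $A$ is the multiplier $(\kappa+i\omega)^{-1}$, and $\mathsf G$ is circular and free from the functions of $X$. The map $\mathcal E$ is the conditional expectation onto random operators on $L^2(\mathbb R)$. Expression (S7) is bounded on $[\kappa_1,\kappa_2]$, so we may integrate its limit over $\kappa$. It remains to identify that limit with $n_\eta$.

*Step 3: the Dyson equation.* Under $\mathcal E$, moments of $\mathsf G$ are sums over non-crossing pairings [14]. For a random operator $B$, the contractions are

$$\mathcal E[\mathsf GB\mathsf G^*]=\mathcal E[\mathsf G^*B\mathsf G]=\mathbb EB,\qquad\mathcal E[\mathsf GB\mathsf G]=0.$$

Set

$$\mathbb K=\begin{pmatrix}0&\hat K\\\hat K^*&0\end{pmatrix},\quad B_0=\begin{pmatrix}i\eta&1\\1&i\eta\end{pmatrix},\quad\mathcal R=(B_0-\mathbb K)^{-1},\quad Q=\mathcal E\mathcal R,\quad\mathcal S(B)=\mathcal E[\mathbb KB\mathbb K].$$

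Then $\mathcal R_{21}=Z^{-1}(1-\hat K)^*$, and $iQ_{11}$ and $iQ_{22}$ are real, positive operators. Expand $\mathcal R$ in powers of $\mathbb K$, and sort the pairings by the partner of the first factor. This gives

$$(B_0-\mathcal S(Q))\,Q=1,\qquad\mathcal E[\mathbb K'\mathcal R]=\mathcal E[\mathbb K'Q\,\mathbb K]\,Q.\tag{S8}$$

The expansion converges for large $\eta$ at fixed $\hat\sigma$, and (S8) extends to all $\eta>0$ by analyticity. The matrix $\mathcal S(Q)$ is diagonal, with entries

$$\hat\sigma^2DA\,\mathbb E[DQ_{22}D]\,A^*D,\qquad\hat\sigma^2DA^*\,\mathbb E[DQ_{11}D]\,AD.$$

By stationarity the two means are multipliers, so they commute with $A$ and $A^*$. Exchanging the indices $1$ and $2$ in $Q$ therefore gives another solution of the first equation in (S8).

We now use [15, Theorem 2.1]. In a $C^*$-algebra, for a positive linear map $\mathcal S$ and an element $V$ with strictly positive real part, the equation $(V+\mathcal S(P))P=1$ has exactly one solution $P$ with strictly positive real part. With $V=-iB_0$ and $P=iQ$, this shows that $Q_{11}=Q_{22}$.

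Put $b=\mathbb E[D\,iQ_{11}D]$. It is non-negative, even because it is a real operator, and norm-continuous in $\eta$. The first equation in (S8) reads

$$Q=\begin{pmatrix}iM&1\\1&iM\end{pmatrix}^{-1},$$

so $iQ_{11}=\psi(M)$. This is (S3). The $(1,1)$ entry of the second equation gives

$$\operatorname{tr}\mathcal E[\hat K'\mathcal R_{21}]=\hat\sigma^2\operatorname{tr}[DA^2bA^*D\,\psi(M)]=\hat\sigma^2\int\frac{b^2}{(\kappa+i\omega)(\kappa^2+\omega^2)}\frac{d\omega}{2\pi}=n_\eta.\qquad∎$$

As a check, suppose that $D_t$ is constant in time. At $\eta=0$, the non-zero solution of (S3) has $1+M^2=R^2/(\kappa^2+\omega^2)$ on active neurons. At $\kappa=1$, the integral defining $n_\eta$ then equals the index $\alpha(f)$ of [1].

## IV. Bounding the number of expanding directions

We prove Theorem 1(c). Since $0\le\psi(M)\le\frac12$, Eq. (S3) gives

$$0\le b(\omega)\le f/2.\tag{S9}$$

With $\int(\kappa^2+\omega^2)^{-2}d\omega/2\pi=1/(4\kappa^3)$, we get $n_\eta\le\hat\sigma^2f^2/(16\kappa^2)$. Let $\gamma(t)$ be the convolution kernel of $\Gamma$. Another consequence of (S9) is

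$$0\le\gamma(0)-\gamma(t)\le\frac{\hat\sigma^2f}2\int\frac{1-\cos\omega t}{\omega^2}\frac{d\omega}{2\pi}=\frac{\hat\sigma^2f}4|t|.\tag{S10}$$

Next, $\kappa n_\eta\le\int\Gamma b\,d\omega/2\pi=\operatorname{tr}[D\Gamma D\,\psi(M)]$. The operator in this trace is positive, and it is bounded above both by $1$ and by $D\Gamma D/2$.

Cut the excursions along a grid of mesh $\delta$ with an independent, uniform offset. Let $\Pi$ project onto the span of the indicators of the pieces. Each piece begins at an upcrossing or at an active grid point, so $\operatorname{tr}\Pi\le\nu_\uparrow+f/\delta$. By (S10), a piece $I$ contributes to $\operatorname{tr}[(D-\Pi)\Gamma]$ the amount

$$\frac1{|I|}\iint_{I^2}[\gamma(0)-\gamma(t-t')]\,dt\,dt'\le\frac{\hat\sigma^2f\delta}{12}|I|.$$

The lengths $|I|$ add up to $f$ per unit time. Consequently,

$$\kappa n_\eta\le\operatorname{tr}\Pi+\tfrac12\operatorname{tr}[(D-\Pi)\Gamma]\le\nu_\uparrow+\frac f\delta+\frac{\hat\sigma^2f^2\delta}{24}.$$

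Take $\delta=\sqrt{24}/R$ and use (S2). As $\eta\to0$, the right side tends to at most $(\pi^{-1/2}+6^{-1/2})fR<fR$. Both bounds in (4) now follow from (S4) and the right-continuity of $n$. ∎

## V. Statistics of the bursts

From here on, $\sigma\to\infty$ and time is measured in units of $1/R$. Equations (S3) and (S4) keep their form when $\sigma$, $\kappa$ and $\omega$ are all divided by $R$. In these units, $\nu$ is the probability of some activity in $[0,R]$. Lemma 1 and Rice's formula give $\nu_\uparrow\sim f/\sqrt\pi$.

We group the excursions as in the classical theory of Gaussian extremes [10]. A *burst* $B$ is a maximal union of excursions separated by gaps of length at most $L$. Its measure is $|B|$. It is *short* if its diameter is at most $2L$, and *long* otherwise. We write $\sum^*_B$ for the expected sum per unit time over the short bursts, and $\nu_b=\sum^*_B1$ for their rate.

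**Lemma 3.** *For large $\sigma$:*

*(i) $\Pr(D_0=D_t=1)\le fR^{-100}$ for $|t|\ge L$. The probability that $0$ lies in a long burst is also at most $fR^{-100}$.*

*(ii) $\nu_b\asymp f$ and $\nu\sim R\nu_b$.*

*(iii) The bursts with $|B|<1/L$ have rate $o(f)$.*

*Proof.* (i) The function $e^{x^2/2}\Pr(Z_1>x)$ is decreasing. Therefore

$$\Pr(D_0=D_t=1)\le\Pr(\xi_0+\xi_t>2h)\le fe^{-y(t)/4}.\tag{S11}$$

The first claim follows, since $y$ increases on $[0,\infty)$ and $y(L)\ge(\log R)^2/C$.

Let $\mathcal X$ be the event that $[-2R,2R]$ contains two active times at distance at least $L$. Cover the admissible pairs $(t,t')$ by $O(R^2)$ unit squares. On the admissible part of each square, $\xi_t+\xi_{t'}$ has variance at most $4-2y(L)/h^2$. Its expected supremum there is at most $2\mathbb E|\dot\xi_0|\le C/h$. The Borell–TIS inequality [10] gives

$$\Pr(\mathcal X)\le CR^2\exp\Big[-\frac{(2h-C/h)^2}{8-4y(L)/h^2}\Big]\le CR^2e^{-h^2/2-y(L)/4}\le fR^{-100}.$$

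Every point of a long burst has another active time at a distance between $L$ and $3L$. This proves the second claim.

(ii) By (i), $\sum^*_B|B|\sim f$. By (S11) and Lemma 1,

$$\textstyle\sum^*_B|B|^2\le\int_{-2L}^{2L}\Pr(D_0=D_t=1)\,dt\le Cf.$$

The Cauchy–Schwarz inequality gives $\nu_b\ge f/C$, and clearly $\nu_b\le\nu_\uparrow$.

Outside $\mathcal X$, an active time in $[0,R]$ belongs to a short burst that starts in $[-2L,R]$. The number of short bursts starting in $[0,R)$ is at most $1$ outside $\mathcal X$, and at most $R$ in any case. Thus

$$R\nu_b-R\Pr(\mathcal X)\le\nu\le(R+2L)\nu_b+\Pr(\mathcal X).$$

(iii) Let $\epsilon=2/L$, and let $\cos\vartheta$ be the correlation of $\xi_0$ and $\xi_\epsilon$. Lemma 1 gives $\vartheta\sim\sqrt2\,\epsilon/h$. By (S1),

$$\Pr(D_0=0,D_\epsilon=1)=c'(1)-c'(\cos\vartheta)=\frac1{2\pi}\int_0^\vartheta e^{-h^2/(1+\cos u)}du\sim\epsilon\nu_\uparrow.$$

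On this event, the time $\epsilon$ lies within $\epsilon$ of the start of its excursion. If excursions shorter than $\epsilon/2$ have rate $\nu'$, the probability is therefore at most $\epsilon\nu_\uparrow-\epsilon\nu'/2$. Hence $\nu'=o(f)$. Every burst with $|B|<1/L$ contains such an excursion. ∎

## VI. The spectrum at strong coupling

We keep the units of Sec. V. All estimates in Secs. VI A and VI B are uniform over

$$0<\eta\le1,\qquad R^{-2}\le\kappa\le2L^{-10}.$$

Put $\beta=b/f$, $g=\gamma(0)$ and $\theta=\hat\sigma^2f=(1+\eta^2)^2\in[1,4]$. With norms taken in $L^2(d\omega/2\pi)$,

$$g=\theta\int\frac\beta{\kappa^2+\omega^2}\frac{d\omega}{2\pi},\qquad\sqrt{\frac{\theta n_\eta}f}=\theta\sqrt\kappa\,\Big\|\frac\beta{\kappa^2+\omega^2}\Big\|_2.\tag{S12}$$

By (S9) and (S10), $|\gamma(t)-g|\le|t|$ and $\int\gamma^2dt\le\kappa^{-3}\le R^6$.

### A. Decoupling the bursts

Let $M^\circ=\eta+\sum_B1_B\Gamma1_B$, where the sum runs over all bursts, and let $M_B$ be its block on $L^2(B)$. Distinct bursts are more than $L$ apart, so Lemma 3(i) gives

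$$\operatorname{tr}(M-M^\circ)^2\le\int_{|t|>L}\gamma(t)^2\Pr(D_0=D_t=1)\,dt\le fR^{-94}.$$

Since $\psi(x)=\operatorname{Re}(x-i)^{-1}$, the resolvent identity gives the same bound for $\operatorname{tr}\Delta^2$, where $\Delta=\psi(M)-\psi(M^\circ)$.

Put $\beta^\circ=f^{-1}\mathbb E[D\psi(M^\circ)D]$. At the level of kernels, $|\mathbb E[D_0\Delta(0,t)D_t]|^2\le f\,\mathbb E|\Delta(0,t)|^2$. Integrating over $t$ gives

$$\|\beta-\beta^\circ\|_2\le R^{-47}.\tag{S13}$$

The long bursts contribute between $0$ and $R^{-100}$ to $\beta^\circ(\omega)$, by Lemma 3(i). The short bursts contribute

$$\beta_s(\omega)=f^{-1}\textstyle\sum^*_B\langle e^{i\omega t},\psi(M_B)\,e^{i\omega t}\rangle_{L^2(B)}.$$

Let $\beta_0=\beta_s(0)$. On a short burst, $e^{i\omega t}$ is within $2\min(L|\omega|,1)$ of a constant phase. Since $0\le\psi(M_B)\le\frac12$ and $\sum^*_B|B|\le f$, Minkowski's inequality gives $(\sqrt{\beta_s}-\sqrt{\beta_0})^2\le2\min(L^2\omega^2,1)$. Hence

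$$|\beta_s(\omega)-\beta_0|\le\beta_0/L+4L\min(L^2\omega^2,1).\tag{S14}$$

Insert these estimates in (S12). A constant $\beta=\beta_0$ gives $\theta\beta_0/(2\kappa)$ in both expressions. The last term of (S14) contributes $O(L^2)$ to the first and $O(\sqrt\kappa L^{5/2})=o(1)$ to the second. The long bursts and (S13) contribute $o(1)$ to each. Therefore

$$g\quad\text{and}\quad\sqrt{\theta n_\eta/f}\quad\text{are both of the form}\quad\frac{\theta\beta_0}{2\kappa}\,[1+O(1/L)]+O(L^2).\tag{S15}$$

### B. A single burst

On a short burst, write $M_B=g\,|1\rangle\langle1|+P_B$, where $1$ is the constant function on $B$. Since $|\gamma(t)-g|\le|t|$, we have $\|P_B\|\le1+2L|B|$. Let $m=\langle1,(P_B-i)^{-1}1\rangle$. Then $|m|\ge\operatorname{Im}m\ge|B|/(1+\|P_B\|^2)$. The rank-one resolvent formula and $|B|\le2L$ give

$$\langle1,\psi(M_B)1\rangle=\operatorname{Re}\frac1{g+1/m},\qquad\Big|\frac1m\Big|\le\frac3{|B|}+16L^3.\tag{S16}$$

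*Suppose first that $g\ge L^4$.* A burst with $|B|\ge1/L$ then has $\langle1,\psi(M_B)1\rangle=[1+O(1/L)]/g$, whatever its shape. For every other short burst this quantity is at most $6/g$: use (S16) if $|B|\ge12/g$, and $\psi\le\frac12$ otherwise. By Lemma 3(ii) and (iii), $\beta_0\sim\nu_b/(fg)$. Equation (S15) now yields

$$g^2\sim\frac{\theta\nu_b}{2f\kappa},\qquad n_\eta\sim\frac{fg^2}\theta\sim\frac{\nu_b}{2\kappa}.\tag{S17}$$

*The supposition always holds.* By (S17), $g\ge L^4$ implies $g\ge L^5/C$. Thus, for large $\sigma$, $g$ never equals $L^4$. Since $g$ is continuous in $\eta\in(0,1]$, it suffices to exclude $g\le L^4$ at $\eta=1$.

In that case $1\le M_B\le1+g|B|\le1+2L^5$, because $1_B\Gamma1_B$ is positive with trace $g|B|$. As $\psi(x)\ge1/(2x)$ for $x\ge1$, we get $\beta_0\ge L^{-5}/C$. Then (S15) gives $g\ge L^5/C-O(L^2)$, a contradiction.

Hence (S17) holds uniformly. Return to the original time unit, and use $\nu\sim R\nu_b\asymp fR$. Equation (S4) and the right-continuity of $n$ give (5).

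### C. Entropy and dimension

Split $H=\int_0^\infty n\,d\lambda$ at $1+\lambda=RL^{-10}$ and at $1+\lambda=R$. By (5), the first part is $\sim\frac\nu2\log R$. By the two bounds in (4), the other parts are $O(\nu\log L)$ and $O(\nu)$. Thus $H\sim\frac\nu2\log R\sim\frac\nu2\log\log\sigma$. In particular, $H\to0$.

Let $\Phi(x)$ be the sum of the top fraction $x$ of the exponents. The function $\Phi(x)+x$ is concave. It is at least $H$ at $x=n(0)$, and it vanishes at $x=1$ because $\rho$ has mean $-1$. Since $d_{\rm KY}\ge n(0)$ and $\Phi(d_{\rm KY})=0$, it follows that

$$d_{\rm KY}\ge(1-d_{\rm KY})H.$$

Conversely, for any fixed $\lambda_0\in(-1,0)$, Eq. (5) gives

$$0=\Phi(d_{\rm KY})\le\lambda_0\,d_{\rm KY}+\int_{\lambda_0}^\infty n\,d\lambda=\lambda_0\,d_{\rm KY}+H+O_{\lambda_0}(\nu).$$

Letting $\sigma\to\infty$ and then $\lambda_0\downarrow-1$, we obtain $d_{\rm KY}\sim H$. Together with Secs. II A and II B, this proves Theorem 2. ∎
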